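# The Minibatch-Gradient Complexity of Private Distributed Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex learning over a network whose agents access their data only through minibatch gradients and must keep their messages differentially private for all datasets. This is the setting of the algorithm LT-ADMM-DP. Suppose that each agent has $m$ records, the dimension is $n$, the local costs are $L$-smooth, the losses are $G$-Lipschitz and the initial gap is $\Delta$. For a fixed network and privacy budget, reaching gradient norm $\alpha$ takes
$$\tilde\Theta\Big(\frac{L\Delta}{\alpha^2}\Big[1+\Big(\frac{G^2n}{m\alpha^2}\Big)^{2/3}\Big]\Big)$$
minibatch gradients. Under mild size conditions, this holds down to the accuracy of gradient descent with per-record clipping. The lower bound allows arbitrary adaptive batches and unlimited communication. The matching algorithm pays for the lack of per-record gradients once, however many steps it takes.

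## I. Introduction

Private learning requires a bound on the influence of each record. The usual way to enforce one is to clip the gradient of every record separately [2]. It is often more convenient to clip only the average gradient of a minibatch, although this requires more noise [3], [4].

Ren, Ma, Bastianello, Johansson, Parisini and Malikopoulos [1] take the second route. Their algorithm, LT-ADMM-DP, clips and perturbs one minibatch gradient per local step, and their time comparison charges one gradient evaluation for that step. Their convergence bound has a term inversely proportional to the number of local steps, plus a residual error. We ask what the best private algorithm can achieve with the same number of minibatch gradients.

Earlier work does not settle this. Without privacy, the answer is of order $L\Delta/\alpha^2$ [5]. Analyses of private distributed nonconvex learning such as [6], [7] clip each record or trust a Lipschitz bound. Fast clipping methods [8] need more access to the model than minibatch gradients provide. The closest lower bounds that we know are those of Menart and Nikolov [9]. They concern convex problems and count per-record gradients, so they do not apply when a whole batch costs one call. Steinke and Steinke [10] count evaluations on subsets of the data, but for scalar black-box statistics.

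Our contributions are as follows.

- We prove a lower bound on the number of minibatch gradients used by any private protocol. The nonprivate complexity is multiplied by a factor due to privacy, which raises the exponent of $1/\alpha$ from $2$ to $10/3$.
- We give an algorithm that matches this bound up to logarithmic factors. It estimates the cumulative influence of every record from sums over batches. Its excess noise variance over per-record clipping is additive and does not grow with the number of steps.
- We deduce that, with $Q$ minibatch gradients, the best squared gradient norm contains a term of order $Q^{-3/5}$. This limits every refinement of LT-ADMM-DP, including adaptive clipping.

We build on several known ideas. The lower bound uses a hidden chain [5] split between two agents [11]. As in [9], every hidden direction has to cross a private channel. Our reuse of coordinates is in the spirit of the pebbling construction in [12], and the analysis of one link combines a tracing attack [13] with Wishart matrices [14]. The algorithm takes leverage-based filtering, graded thresholds and covariance-shaped noise from [15]. It also uses individual privacy accounting [16], precision sampling [17] and CountSketch [18].

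Section II sets up the problem and Section III describes the algorithm. Section IV states the two bounds, and Section V proves privacy. Section VI compares costs and Section VII concludes. The lower bound is proved in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$, $e_h$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The number of agents $N\ge2$ and the privacy budget $\epsilon>0$ are fixed, and the constants $c,C>0$ may depend on them.

### B. Problem formulation

The agents are the nodes of a connected undirected graph. Agent $i$ has $m$ differentiable losses $f_{i,h}:\mathbb R^n\to\mathbb R$, one per record. Let
$$f_i=\frac1m\sum_{h=1}^m f_{i,h},\qquad F=\frac1N\sum_{i=1}^N f_i .$$

**Assumption 1.** Each $f_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.

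**Assumption 2.** $\|\nabla f_{i,h}(x)\|\le G$ for all $i,h,x$.

Such instances satisfy Assumptions 1–4 of [1]. As in [1], smoothness is required of the local costs and not of the individual losses.

In one *call*, agent $i$ chooses a point $x$ and a batch $\mathcal B\subseteq[m]$, and obtains $\sum_{h\in\mathcal B}\nabla f_{i,h}(x)$. Agents have no other access to their data. They may compute, randomize and exchange messages without limit. A protocol is *$\alpha$-accurate* if, under Assumptions 1 and 2, its output satisfies $\|\nabla F(\hat x)\|\le\alpha$ with probability at least $2/3$.

Throughout, $\alpha^2\le L\Delta$, $0<\delta<1$, and
$$K=\Big\lceil\frac{24L\Delta}{\alpha^2}\Big\rceil,\qquad \kappa=\frac{G^2n}{m\alpha^2},\qquad \Lambda=\Big\lceil C_0\log\frac{nmK}{\delta}\Big\rceil ,$$
where $C_0=C_0(N,\epsilon)$ is sufficiently large. Tildes hide powers of $\Lambda$. A quantity is *negligible* if it is at most $(nmK\Lambda)^Ce^{-c\Lambda}$. We choose $C_0$ last, so that $\Lambda$ exceeds every other constant and negligible quantities are below $\min\{\delta,1/100\}$.

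### C. Differential privacy

Two datasets of an agent are *adjacent* if one is obtained from the other by replacing a single loss.

**Definition 1.** Let $\mathcal V_i$ consist of all messages and the coins of all agents other than $i$. A protocol is *$(\epsilon,\delta)$-private* if
$$\Pr[\mathcal V_i\in E]\le e^\epsilon\Pr{}'[\mathcal V_i\in E]+\delta$$
for every $i$, every event $E$, every pair of adjacent datasets of agent $i$, and all datasets of the other agents.

As in the privacy analysis of [1], nothing is assumed about the losses here. This is the purpose of clipping: privacy must survive when Assumption 2 fails.

We need two standard results.

**Lemma 1** ([19, Theorem 3.23]). Draw $\Theta=\Theta_0+\mathrm{Lap}(4/\epsilon)$, and stop at the first $k$ with $J_k+\mathrm{Lap}(8/\epsilon)\ge\Theta$, using fresh noise for each $k$. If every $J_k$ changes by at most $1$, the probability of each outcome changes by a factor of at most $e^{\epsilon/2}$.

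**Lemma 2.** Let $a\ge2$, and suppose that the eigenvalues $x_j$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $a|x_j|\le1/2$. Then the Rényi divergence of order $a$ obeys
$$D_a\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',\Sigma')\big)\le a\|\Sigma^{-1/2}(\mu-\mu')\|^2+a\sum_jx_j^2 .$$

*Proof.* Put $\Sigma_a=\Sigma+a(\Sigma'-\Sigma)\succeq\Sigma/2$. By [20], the divergence equals
$$\frac a2\|\Sigma_a^{-1/2}(\mu-\mu')\|^2+\sum_j\frac{a\log(1+x_j)-\log(1+ax_j)}{2(a-1)}.$$
Each numerator is at most $a^2x_j^2$. ∎

## III. Algorithm Design

The algorithm is defined for $\kappa\le n^{3/2}$. Its parameters are
$$r=\lceil36^2\kappa^{2/3}\rceil,\quad R=4r+\Lambda+1,\quad \eta=\frac1{100\Lambda},\quad b=\frac1{\Lambda^4\sqrt r},\quad \gamma=\frac{\eta^2b}{\Lambda},\quad \lambda=G^2\Big(\frac mr+\frac{2K}b\Big).$$

Fix an agent and the current point $x$, and write $g_h=\nabla f_{i,h}(x)$. For $S\subseteq[m]$ and any $h\in[m]$, define
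$$A_S=\lambda I+\sum_{j\in S}g_jg_j^\top,\qquad \ell_h(S)=g_h^\top A_S^{-1}g_h,\qquad \theta(S)=\frac1{\lambda r}\sum_{j\in S}\|g_j\|^2 .$$
We call $\ell_h(S)$ the *leverage* of $h$ and put $\ell(S)=\sum_{h\in S}\ell_h(S)$. Leverages decrease as $S$ grows, and members of $S$ have leverage at most $1$. Hence
$$\ell(S)\le r\theta(I)+|S\setminus I|\qquad\text{for }I\subseteq S. \tag{1}$$

The agent will add noise with covariance proportional to $A_S$. The privacy cost of a record is then governed by the sum of its leverages over all rounds. We estimate leverages with the following procedure, constructed in Appendix D.

**Lemma 3 (audit).** Let $|S|\ge m-\Lambda$. There is a procedure that draws independent uniform $\omega_h\in(0,1)$, makes $\tilde O(r)$ calls of expected total size $\tilde O(m)$, and returns $\hat\theta,\tilde\ell_1,\dots,\tilde\ell_m$. Except with negligible probability:

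- (a) $|\hat\theta-\theta(S)|\le\eta\theta(S)$;
- (b) if $\ell(S)\le R$, then $|\tilde\ell_h-\ell_h(S)|\le\eta(\ell_h(S)+\gamma\omega_h)$ for every $h\in[m]$.

If we simply summed the $\tilde\ell_h$ over rounds, their additive errors would accumulate. We therefore sum $\psi(\tilde\ell_h,\omega_h)$, where
$$\psi(\ell,\omega)=\max\{\ell,\gamma\}\cdot\mathbb 1[\ell\ge\gamma\omega].$$

**Algorithm 1 (audited gradient descent).** Each agent starts with $x_1=0$, $S=[m]$, counters $\hat c_h=0$, score $J_0=0$ and a secret threshold $\Theta=\Lambda/2+\mathrm{Lap}(4/\epsilon)$. For $k=1,\dots,K$, it performs the following steps at $x_k$.

1. Audit $S$. If some $h\in S$ has $\hat c_h+\tilde\ell_h>3b$, delete one such $h$ and repeat this step. If more than $\Lambda$ records have been deleted in all, set $J_k=\Lambda$ and halt.
2. Audit $S$ afresh, and add $\psi(\tilde\ell_h,\omega_h)$ to $\hat c_h$ for every $h\in[m]$.
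3. Let $J_k$ be the least integer $j\in[J_{k-1},\Lambda)$ such that $\hat\theta\le2+j/\Lambda$ and at most $j$ counters exceed $b(1+j/\Lambda)$. If there is none, set $J_k=\Lambda$.
4. Halt if $J_k=\Lambda$ or $J_k+\mathrm{Lap}(8/\epsilon)\ge\Theta$.
5. With independent standard Gaussians $z_h\in\mathbb R$ and $z\in\mathbb R^n$, broadcast
$$\hat g_{i,k}=\frac1m\sum_{h\in S}g_h+\frac1{mr^{1/4}}\Big(\sum_{h\in S}z_hg_h+\sqrt\lambda\,z\Big).$$
6. Set $x_{k+1}=x_k-\frac1{LN}\sum_i\hat g_{i,k}$.

The output is a uniformly random $x_k$ with $k\le K$, or $0$ if some agent halts.

To implement Step 5, truncate each $z_h$ to $[-\Lambda,\Lambda]$ and round it to a multiple of $2^{-\Lambda}$. The weighted sum then takes $O(\Lambda)$ calls, two per binary digit. If $\theta(S)\le4$, rounding moves the sum by at most $2^{-\Lambda}\sqrt{4mr\lambda}$. Because of the term $\sqrt\lambda z$, the effect in total variation is negligible.

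Let $S_k$ and $\hat c_{h,k}$ be the set and counters after round $k$. Let $c_{h,k}=\sum_{j\le k}\ell_h(S_j)$, where the $j$th term is evaluated at $x_j$.

**Lemma 4.** Except with negligible probability, for all $h$ and all $k$ such that $\ell(S_j)\le R$ for every $j\le k$,
$$|\hat c_{h,k}-c_{h,k}|\le5\eta(c_{h,k}+b). \tag{2}$$

*Proof.* Write $\ell=\ell_h(S_j)$ and apply Lemma 3(b). If $\tilde\ell_h\ge\gamma\omega_h$, then $\tilde\ell_h\le(1+3\eta)\ell$. If $\ell\ge\gamma\omega_h$, then $\tilde\ell_h\ge(1-2\eta)\ell$. Since $\psi$ is monotone in its first argument,
$$\psi((1-3\eta)\ell,\omega_h)\le\psi(\tilde\ell_h,\omega_h)\le\psi((1+3\eta)\ell,\omega_h).$$
For fixed $v\ge0$, the variable $Z=\psi(v,\omega)-v$ has mean zero, $|Z|\le\gamma$ and $\mathbb EZ^2\le\gamma v$. Thus $\mathbb Ee^{\pm\eta Z/\gamma}\le e^{\eta^2v/\gamma}$.

The values $v_j=(1\pm3\eta)\ell_h(S_j)$ are determined before Step 2 draws $\omega_h$. Markov's inequality for the resulting supermartingales gives
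$$\Big|\sum_jZ_j\Big|\le\eta\sum_jv_j+\gamma\Lambda/\eta$$
except with probability $2e^{-\Lambda}$. Since $\gamma\Lambda/\eta=\eta b$, a union bound proves (2). ∎

We analyze an *ideal version* of the algorithm, which differs in three ways:

- An estimate that violates the conclusion of Lemma 3 or 4 is replaced by the exact value.
- Step 5 uses exact Gaussians.
- Only the noisy test causes a halt. Once the score reaches $\Lambda$, it stays there, and any further broadcasts are $\mathcal N(0,I)$.

The noisy test fires at score $\Lambda$ except with negligible probability. On every input, the two versions therefore differ negligibly in total variation.

## IV. Convergence Analysis

Our main result is the following lower bound, proved in Appendices A–C.

**Theorem 1.** Let $\delta\le m^{-3}$, $m\ge\Lambda$, $n\ge\Lambda^{14}$ and $\alpha^2\le\Lambda^{-9}\min\{G^2,L\Delta\}$. If an $(\epsilon,\delta)$-private, $\alpha$-accurate protocol makes at most $Q$ calls per agent, then
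$$Q\ge\Lambda^{-C}\,\frac{L\Delta}{\alpha^2}\Big(1+\min\{\kappa^{2/3},n\}\Big).$$
This remains true if a call returns the value and gradient of any real linear combination of the agent's losses.

**Theorem 2.** Let $G\le n\sqrt{L\Delta}$ and $\alpha^2\ge\Lambda^3G\sqrt{L\Delta n}/m$. Then $\kappa^{2/3}\le n$, and Algorithm 1 is $\alpha$-accurate. It uses $K$ broadcasts and $\tilde O(K(1+\kappa^{2/3}))$ calls per agent.

*Proof.* The hypotheses give $\kappa\le G\sqrt{n/(L\Delta)}\le n^{3/2}$. There are at most $2K+\Lambda$ audits, which gives the number of calls.

Under Assumption 2, every leverage is at most $G^2/\lambda\le b/(2K)$, and $\theta([m])\le1$. The ideal version therefore deletes nothing, keeps $J_k=0$, and halts with negligible probability. Remove the halting rule at this negligible cost. Then $\hat g_{i,k}$ is conditionally unbiased for $\nabla f_i(x_k)$, with mean squared error at most
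$$\frac{mG^2+\lambda n}{m^2\sqrt r}=\frac{G^2}{m\sqrt r}+\frac{G^2n}{mr^{3/2}}+\frac{2\Lambda^4KG^2n}{m^2}. \tag{3}$$
Each of the three terms is at most $\alpha^2/36$. Summing the descent inequality gives
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x_k)\|^2\le\frac{2L\Delta}K+\frac{\alpha^2}{12}\le\frac{\alpha^2}6 .$$
Markov's inequality completes the proof. ∎

**Remark 1.** Algorithm 1 is private by Theorem 3 below, so the two bounds match wherever both apply. In that range, the best squared gradient norm attainable with $Q$ calls is
$$\tilde\Theta\Big(\frac{L\Delta}Q+\Big(\frac{G^2n}m\Big)^{2/5}\Big(\frac{L\Delta}Q\Big)^{3/5}\Big).$$
The range extends down to $\tilde O(G\sqrt{L\Delta n}/m)$, the usual guarantee of noisy gradient descent with per-record clipping. Up to logarithms, the last term of (3) is the variance of that method. The other two terms do not contain $K$.

**Remark 2.** For LT-ADMM-DP, $Q$ is the number of rounds times the number of local steps. Theorem 1 applies to every tuning that is $(\epsilon,\delta)$-private, and to any change in its batches, clipping rule or communication. The hard instances have $\|\nabla f_i-\nabla F\|=\tilde O(\alpha)$ everywhere, so the bound does not rely on large heterogeneity.

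## V. Privacy Analysis

**Theorem 3.** Algorithm 1 is $(\epsilon,\delta)$-private for arbitrary losses.

*Proof.* It suffices to prove this for the ideal version with a negligible additive term. Take adjacent datasets that differ at $h_0$, and mark the second with primes. Fix the agent's audit coins and the other agents' data and coins. The sets, counters and scores are then functions of the agent's dataset and its earlier broadcasts. We compare the two runs along the same broadcasts.

*Step (i): retained records have small leverage.* Suppose $J_k<\Lambda$. Then $\theta(S_j)\le4$ for all $j\le k$. By (1), every set in either dataset has total leverage at most $R$ in these rounds. Hence Lemma 3(b) and (2) apply to both runs through round $k$.

In either run, if Step 1 of such a round $j$ ends without exceeding its deletion limit, then
$$c_{h,j}\le4b\qquad\text{for all }h\in S_j. \tag{4}$$
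If $I\subseteq S_j$ omits at most $\Lambda+1$ records, their leverages sum to at most $4(\Lambda+1)b\le\eta$. Therefore
$$A_I\succeq(1-\eta)A_{S_j},\qquad \theta(S_j)-\theta(I)\le\eta(\theta(S_j)+1). \tag{5}$$
The second bound uses $\|g_h\|^2\le\ell_h(S)\|A_S\|$ and $\|A_S\|\le\lambda r(\theta(S)+1)$.

*Step (ii): the scores differ by at most one.* We use induction on $k$. By symmetry it suffices to show $J'_k\le J_k+1$, and we may assume $J_k\le\Lambda-2$. Put $y=1+J_k/\Lambda$ and
$$E=\{h:\hat c_{h,k}>by\}\cup\{h_0\}.$$
Then $|E|\le J_k+1$. For $h\notin E$, inequality (2) gives $c_{h,k}\le b(y+16\eta)$.

As long as the primed run has deleted only members of $E$, its current set $S'$ in round $j\le k$ contains $S_j\setminus E$. For $h\notin E$, (5) then gives
$$\ell'_h(S')\le\ell_h(S_j\setminus E)\le(1+2\eta)\ell_h(S_j).$$
The primed cumulative leverage of $h$, including the current round, is thus at most $(1+2\eta)c_{h,k}\le2.1b$. Its estimate is below $3b$, so $h$ is not deleted. It follows that the primed run deletes only members of $E$ through round $k$. By (2), every $h\notin E$ satisfies
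$$\hat c'_{h,k}\le b(y+40\eta)<b(y+1/\Lambda).$$

Next apply (5) in the primed run with $I=(S_k\cap S'_k)\setminus\{h_0\}$. This gives $(1-\eta)\theta'(S'_k)\le\theta(S_k)+\eta$, and hence $\hat\theta'\le\hat\theta+11\eta$. Also $J'_{k-1}\le J_k+1$ by induction. So $J_k+1$ meets the conditions of Step 3 in the primed run.

*Step (iii): the total divergence is small.* Consider the rounds with $J_k\le\Lambda-2$, in which both scores are below $\Lambda$. Put $I_k=(S_k\cap S'_k)\setminus\{h_0\}$ and
$$s_k=\sum_{h\in S_k\setminus I_k}\ell_h(S_k)+\sum_{h\in S'_k\setminus I_k}\ell'_h(S'_k).$$
Over all these rounds, each of the two sums involves at most $\Lambda+1$ distinct records. By (4), $\sum_ks_k\le8(\Lambda+1)b$.

By (5), $A_{S_k}\succeq A_{I_k}\succeq A'_{S'_k}/2$. After whitening by $A_{S_k}$, the difference of the two matrices therefore has trace norm at most $2s_k$. By Cauchy–Schwarz, the whitened difference of the two gradient sums has squared norm at most $4(\Lambda+1)s_k$.

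Let $\phi_k,\phi'_k$ be the densities of the two broadcasts, and put $\rho_k=D_\Lambda(\phi_k\|\phi'_k)$. Lemma 2 gives
$$\sum_k\rho_k\le\sum_k\big(4\Lambda(\Lambda+1)\sqrt r\,s_k+4\Lambda s_k^2\big)\le\frac C\Lambda\le\frac\epsilon4 .$$

*Step (iv): conclusion.* In the unprimed run, a broadcast with $J_k\ge\Lambda-1$ has negligible probability. For the other broadcasts, put $Z_k=\log(\phi_k/\phi'_k)(\hat g_{i,k})$. The variable $\exp((\Lambda-1)\sum_k(Z_k-\rho_k))$ has mean one. Hence
$$\Pr\Big[\sum_kZ_k>\epsilon/2\Big]\le e^{-(\Lambda-1)\epsilon/4},$$
which is negligible.

The density of a transcript is $\prod_k\phi_k$ times the probability of its halting pattern under the scores that it determines. By Step (ii) and Lemma 1, the latter factor changes by at most $e^{\epsilon/2}$. The density ratio is therefore at most $e^\epsilon$ outside an event of negligible probability. ∎

## VI. Comparison of Costs

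Table I lists the number of calls per agent, up to logarithmic factors, in the range of Remark 1. The subsampled row uses the standard batch size that makes both the sampling variance and the privacy variance $O(\alpha^2)$. The last column takes $G=L=\Delta=1$, $n=m$ and $\alpha^2=\tilde\Theta(m^{-1/2})$.

**Table I. Calls used to reach gradient norm $\alpha$.**

| Method | Calls | Example |
|---|---|---|
| Gradient descent, no privacy | $K$ | $m^{1/2}$ |
| Per-record clipping, full batches | $Km$ | $m^{3/2}$ |
| Per-record clipping, subsampled | $K(G^2/\alpha^2+G\sqrt n/\alpha)$ | $m^{5/4}$ |
| Algorithm 1 | $K(1+\kappa^{2/3})$ | $m^{5/6}$ |
| Lower bound for all private protocols | $K(1+\kappa^{2/3})$ | $m^{5/6}$ |

## VII. Concluding Remarks

We determined, up to logarithmic factors, how many minibatch gradients private distributed nonconvex learning requires in the range of Remark 1. The logarithmic factors are large, so Algorithm 1 shows what is attainable but is not yet practical. We did not optimize the dependence on $N$ or $\epsilon$. The complexity when every individual loss is $L$-smooth remains to be determined.

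## Appendix

The lower bound hides a sequence of directions, called keys, alternately in the data of two agents. An agent can look for its next key only after the other agent has conveyed the previous one. Conveying a key privately takes many calls.

### A. Preliminary construction

Let $H\ge2$ and $T=2^H-1$, and let the keys $u_1,\dots,u_T\in\mathbb R^d$ be unit vectors. A point $x=(s,y_0,\dots,y_{H-1})$ consists of a *clock* $s\in\mathbb R$ and $H$ *registers* in $\mathbb R^d$. Key $t$ uses the register $y^t=y_{\nu(t)}$, where $\nu(t)$ is the exponent of $2$ in $t$. We say that $x$ *holds* key $t$ if $\langle u_t,y^t\rangle>\|y^t\|/2$.

**Lemma 5.** There are functions $\Phi_0,\dots,\Phi_T$, maps $P_1,\dots,P_T$ into $\mathbb R^d$, and disjoint clock intervals $I_1,\dots,I_T$ independent of the keys, with the following properties. Put $P_{T+1}=0$ and
$$\Phi=\sum_{t=0}^T\Phi_t+\sum_{t=1}^T\langle u_t,P_t\rangle .$$

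- (a) $\Phi_t$ and $P_{t+1}$ depend only on the keys $u_1,\dots,u_t$. For $t\ge1$, they and their derivatives vanish unless $x$ holds key $t$. Also, $P_t$ and its derivative vanish unless $s\in I_t$.
- (b) Each $P_t$ is bounded by $C$, $C$-Lipschitz and $C$-smooth. Any sum of distinct $\Phi_t$ is $CH$-Lipschitz and $CH$-smooth. Moreover, $\Phi(0)-\inf\Phi\le CT$.
- (c) $\|\nabla\Phi(x)\|>1/(100H)$ unless $x$ holds key $T$.

*Proof.* Holding key $t$ will earn a reward limited by a *cap* $w_t(s)$. The cap of one key, the *leader*, grows and pulls the clock forward. If the leader is not held, the clock drifts back. A *link* $a_t(s)\in[0,1]$ passes the lead from key $t-1$ to key $t$.

*Schedule.* Let $M=10^5$. All caps and links have $1$-Lipschitz derivatives and are constant when not mentioned. As $s$ increases, stages $t=1,\dots,T$ run in order. Stage $t$ has four phases.

1. With $w'_{t-1}=1$, raise $w_t$ from $0$ to $2M$ at slope at most $0.01$. Then raise $a_t$ from $0$ to $1$ at slope at most $1/M$.
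2. In unit time, raise $w'_t$ from $0$ to $1$, keeping $w'_{t-1}+w'_t=1$.
3. With $w'_t=1$, lower $a_t$ to $0$ at rate at most $1/M$.
4. With $w'_t=1$, lower the caps of the keys $t-2^j$, $0\le j<\nu(t)$, to zero one after another, at rate $\varrho(s)\le1-1/H$.

Put $\varrho=0$ outside phase 4. Stage 1 starts with phase 2 at $s=0$. For $s\le0$, set $w_0=s$, $w_1=2M$ and $a_1=1$, where key $0$ is fictitious. After stage $T$, lower $w'_T$ to zero in unit time. Let $I_t=\{a_t>0\}$.

After stage $t$, the real keys with positive caps are the positive integers obtained by clearing some number of the lowest binary digits of $t$. Hence keys with positive caps always use distinct registers.

Phases 1–3 take time $O(1)$, and lowering a cap of height $W$ takes time at most $(1+2/H)W+1$. The largest cap $W_j$ in register $j$ thus satisfies
$$W_j+1\le C+(1+2/H)\sum_{j'<j}(W_{j'}+1).$$
It follows that $W_j\le C(2+2/H)^j\le eC2^j$. The caps therefore sum to $O(T)$ at all times.

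*Definition.* Let $\chi(0)=0$ and $\chi'(v)=\min\{\max\{v,0\},1\}$. Put
$$\mathsf n(y)=\chi(\|y\|),\qquad \Psi(y)=\frac{150\,y}{\sqrt{1+\|y\|^2}},$$
$$p_t=2\langle u_t,y^t\rangle-\mathsf n(y^t)-2,\qquad \varphi_t=\langle u_t,\Psi(y^t)\rangle .$$
Let $\xi$ be smooth, with $\xi=0$ on $(-\infty,M]$, $\xi=1$ on $[2M,\infty)$ and $0\le\xi'\le2/M$. With the conventions $\xi(p_0)=1$ and $\varphi_0=0$, define
$$\Phi_0=\frac12\int_0^s(1-\varrho)-w_0(s)+\sum_j\mathsf n(y_j),$$
and, for $1\le t\le T$,
$$\Phi_t=-2\big[\chi(p_t)-\chi(p_t-w_t)\big]-a_t\,\xi(p_t)\,\varphi_{t-1},\qquad P_t=-a_t\,\xi(p_{t-1})\,\Psi(y^t).$$
Since $\mathsf n(y)\ge\|y\|-1/2$, we have
$$p_t\le2\langle u_t,y^t\rangle-\|y^t\|-3/2\le\|y^t\|-3/2. \tag{6}$$
This proves (a). For (b), each $\Phi_t$ with $t\ge1$ is $C$-Lipschitz and $C$-smooth, and at most $H$ of them are active at any clock value. Also $\Phi(0)=0$, $\Phi_0\ge-1$, and the bracket in $\Phi_t$ lies in $[0,w_t]$.

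To prove (c), suppose that $\|\nabla\Phi(x)\|\le\varepsilon_0:=1/(100H)$.

*The registers.* For a real key with positive cap, put $\pi_t=2\chi'(p_t-w_t)$ and $\mu_t=2\chi'(p_t)-\pi_t\ge0$. Put $\pi_0=1$. Call a key *on* if $\pi_t>0$, and *off* otherwise. By (6), a real key that is on is held.

Apart from link terms, the gradient in the register of key $t$ is
$$(1+\mu_t)\nabla\mathsf n(y^t)-2\mu_tu_t. \tag{7}$$
When $p_t>0$, the vector $\nabla\mathsf n(y^t)$ has norm one, so (7) has norm at least $|1-\mu_t|$. There are two cases.

- Suppose no positive link involves key $t$, and the key is on. Then $|1-\mu_t|\le\varepsilon_0$, so $\pi_t\le1+\varepsilon_0$. If $w_t\ge1$, then also $\pi_t\ge1-\varepsilon_0$.
- Suppose a positive link involves key $t$, so that $w_t\ge2M$. If $p_t\le M$, the key is off. If $p_t>M$, the link terms add at most $(900+150)/M$ in norm to (7). Then $\pi_t=2-\mu_t\in[0.97,1.03]$, which forces $p_t>w_t$ and $\xi(p_t)=1$.

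We claim that in phase 2 the two linked keys are both on or both off. Suppose not, and drop the index of the key that is off. The gradient in its register is
$$v=(1+\mu)\nabla\mathsf n(y)-2\mu u-\nabla\varphi(y),\qquad \mu=2\chi'(p).$$
Write $y=\zeta u+y_\perp$ with $y_\perp\perp u$. Then
$$\nabla\varphi=150\,\frac{(1+\|y_\perp\|^2)u-\zeta y_\perp}{(1+\|y\|^2)^{3/2}}.$$

- If $p\ge1$ or $\|y\|\le4$, then $\langle u,v\rangle\le1-\mu-\langle u,\nabla\varphi\rangle\le-1$.
- If $\|y\|>4$ and $\zeta<0$, then $\mu=0$ and $\langle y,\nabla\varphi\rangle<0$, so $\langle y/\|y\|,v\rangle\ge1$.
- If $\|y\|>4$, $\zeta\ge0$ and $p<1$, then $\zeta<0.82\|y\|$. The component of $v$ along $y_\perp$ is at least $\|y_\perp\|/\|y\|>1/2$.

Each case contradicts $\|v\|\le\varepsilon_0$, which proves the claim.

*The clock.* Up to a link term of size at most $300/M$, present only in phases 1 and 3,
$$\partial_s\Phi=\frac{1-\varrho}2-\sum_t\pi_tw'_t .$$
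For $s\le0$ and in phases 1–3, the preceding facts give $|\partial_s\Phi|\ge0.4$. In phase 4, the derivative is at least $1/(2H)$ if the leader is off. If the leader is on, it is at most
$$\frac{1-\varrho}2-(1-\varepsilon_0)+\varrho(1+\varepsilon_0)\le-\frac1{2H}+2\varepsilon_0 .$$
All these values exceed $\varepsilon_0$ in magnitude, so $s$ lies after stage $T$. There $\partial_s\Phi=1/2$ unless key $T$ is on. ∎

### B. Key bounds

Assume the hypotheses of Theorem 1. In this subsection and the next, $r$ is a new integer parameter. Let $d\ge\Lambda^{12}$ and $\Lambda\le r\le d/4$, and put
$$q=\lfloor r/16\rfloor,\qquad \vartheta=\frac{\sqrt{d/m}}{\Lambda r^{1/4}},\qquad D=I-(1-r^{-1/2})\frac{\mathbf 1\mathbf 1^\top}m .$$
Let $\Gamma$ be an $r\times m$ standard Gaussian matrix, and let $U$ be an independent uniformly random orthogonal $d\times d$ matrix. Define
$$Y=\begin{bmatrix}\Gamma D\\ \vartheta\mathbf 1^\top\\0\end{bmatrix}\in\mathbb R^{d\times m},\qquad X=UY,\qquad u=Ue_{r+1}.$$
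Except with negligible probability, $\|\Gamma De_h\|\le2\sqrt r$ for all $h$, and $\|\Gamma D\mathbf 1\|\le2\sqrt m$. In that case,
$$\frac{\|Xe_h\|}\vartheta\le1+2\Lambda r^{3/4}\sqrt{m/d},\qquad \Big\|\frac{X\mathbf 1}{m\vartheta}-u\Big\|\le\frac2{\Lambda^2}. \tag{8}$$

**Lemma 6.** Suppose that an algorithm makes adaptive queries $v\mapsto Xv$ and, along the way, emits at most $nK$ vectors of norm at most one. Suppose that the emitted list is $(\epsilon,\delta)$-differentially private under replacement of a column of its input. Call a vector *early* if it is emitted when at most $q$ queries have been made. Then, with probability at least $9/10$, every early vector $z$ satisfies $\langle z,u\rangle\le1/2$.

*Proof.* Let $\mathbb P_0$ be the law above. For $h\in[m]$ and $\rho>0$, let $\mathbb P_{h,\rho}$ be the law obtained by setting entry $(r+2,h)$ of $Y$ to $\sqrt\rho$. This changes one column of $X$. Put $\varepsilon_1=\sqrt{\Lambda/d}$.

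We use the following tail bound. For a uniform unit vector in a subspace of dimension at least $d/2$, the inner product with a fixed unit vector exceeds $\varepsilon_1$ in magnitude with probability at most $2e^{-\Lambda/4}$.

*Step (i): only a Gram matrix matters.* Let $q'=\min\{q,m\}$. By orthogonalizing and padding the first $q$ queries, we can compute all early vectors from $q'$ adaptive queries $V=[v_1,\dots,v_{q'}]$ such that $DV$ has orthonormal columns. Put $a_h=V^\top e_h$. Since $D^{-2}=I+(r-1)\mathbf 1\mathbf 1^\top/m$,
$$\sum_h\|a_h\|^2\le q'+r\le2r. \tag{9}$$

Apply Gram–Schmidt to the responses $UYv_j$, obtaining orthonormal vectors $o_1,\dots,o_{q'}$. Given $Y$, the coins and $o_1,\dots,o_j$, the matrix $U$ is uniform subject to its known action on $Yv_1,\dots,Yv_j$. So $o_{j+1}$ is a uniform unit vector orthogonal to its predecessors. The frame $(o_j)$ is therefore independent of $Y$ and the coins, and we count it among the coins.

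The responses are now determined by the coins and their Gram matrix. Subtracting the known term $\vartheta^2V^\top\mathbf 1\mathbf 1^\top V$ from that matrix leaves
$$A=(\Gamma DV)^\top(\Gamma DV)+\rho a_ha_h^\top,$$
with $\rho=0$ under $\mathbb P_0$. The query $v_j$ is a function of the coins and the leading $(j-1)\times(j-1)$ block of $A$.

Decompose an early vector along the span of the responses and its complement:
$$U^\top z=Y\beta+\zeta. \tag{10}$$
Here $\beta\in\mathbb R^m$ is a function of the coins and $A$, and it is the same function under all the laws. Given $Y$ and the coins, $\zeta$ is uniform on a sphere of radius at most one in a subspace of dimension $d-q'$. So, except with negligible probability, $|\zeta_{r+1}|,|\zeta_{r+2}|\le\varepsilon_1$ for all early vectors.

*Step (ii): privacy limits the weight of the altered record.* Under $\mathbb P_0$, the input involves only the first $r+1$ columns of $U$. The probability that any emitted vector has $|\langle z,Ue_{r+2}\rangle|>\varepsilon_1$ is thus negligible, however many queries are made.

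Apply privacy for each fixed $(U,\Gamma)$. Under $\mathbb P_{h,\rho}$, the same event has probability at most $\delta$ plus a negligible term. Let $E_{h,\rho}$ be the event that some early vector has $\sqrt\rho|\beta_h|>2\varepsilon_1$. Coordinate $r+2$ of (10) gives
$$\mathbb P_{h,\rho}(E_{h,\rho})\le2\delta. \tag{11}$$

*Step (iii): the alteration is hard to detect.* Fix the coins. The vectors $\Gamma Dv_j$ are independent standard Gaussians, because each $Dv_j$ is a unit vector orthogonal to the earlier ones and chosen from the past. Their Gram matrix has the Wishart density
$$p_0(A)\propto(\det A)^{(r-q'-1)/2}e^{-\operatorname{tr}A/2}\,\mathbb 1[A\succ0].$$
Extend the rule defining $v_j$ by zero to blocks that are not positive definite. For any real $\rho$, the map $A\mapsto A-\rho a_ha_h^\top$ translates each row of the lower triangle by a function of the earlier rows. It is therefore a volume-preserving bijection of the symmetric matrices. Hence
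$$p_\rho(A)=p_0(A-\rho a_ha_h^\top)$$
is a probability density. For $\rho>0$, it is the density of $A$ under $\mathbb P_{h,\rho}$.

Let $\mathcal G_{h,\rho}$ be the event that $A\succeq rI/4$ and $\rho\|a_h\|^2\le\sqrt r/4$. On this event, $x=\rho a_h^\top A^{-1}a_h\le r^{-1/2}$. The rank-one determinant formula gives
$$\frac{p_\rho\,p_{-\rho}}{p_0^2}=(1-x^2)^{(r-q'-1)/2}\ge\frac12 .$$
Integrate over $A$ and the coins. By Cauchy–Schwarz and (11),
$$\mathbb P_0(E_{h,\rho}\cap\mathcal G_{h,\rho})\le\sqrt2\int_{E_{h,\rho}}\sqrt{p_\rho p_{-\rho}}\le2\sqrt\delta. \tag{12}$$

*Step (iv): summing over records.* Under $\mathbb P_0$, we have $A\succeq rI/4$ except with probability $e^{-r/32}$. This follows from the Gaussian singular value bound $\Pr[s_{\min}\le\sqrt r-\sqrt{q'}-x]\le e^{-x^2/2}$ [21].

Apply (12) for all $h$ and all $\rho=\sqrt r/(4\sigma)$, where $\sigma=2^jr/m$ and $0\le j\le\lceil\log_2(2m)\rceil$. Since $\delta\le m^{-3}$, the total failure probability is at most $2(\log_2m+3)/\sqrt m$ plus a negligible term. This is below $1/10$.

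For each $h$, let $\sigma_h$ be the least grid value that is at least $\|a_h\|^2$. By (9), it exists and $\sum_h\sigma_h\le5r$. Outside the failure event, every early vector has $|\beta_h|\le4\varepsilon_1r^{-1/4}\sqrt{\sigma_h}$ for all $h$. Thus $\|\beta\|_1\le9\varepsilon_1r^{1/4}\sqrt m$. Coordinate $r+1$ of (10) now gives
$$\langle z,u\rangle\le\vartheta\|\beta\|_1+\varepsilon_1\le9\Lambda^{-1/2}+\varepsilon_1<1/2. \qquad\blacksquare$$

### C. Proof of Theorem 1

We may assume $Q\le nK$.

*The instance.* Let $T=2^H-1$ be as large as possible subject to $T\le L\Delta/(\alpha^2\Lambda^7)$. Then $2\le H\le\Lambda$. Put
$$d=\Big\lfloor\frac{n-1}H\Big\rfloor\ge\frac n{2\Lambda},\qquad r=\Big\lfloor\min\Big\{\frac d4,\Big(\frac{G^2d}{4\Lambda^8m\alpha^2}\Big)^{2/3}\Big\}\Big\rfloor .$$
If $r\ge\Lambda$, let $(Z_t,u_t)$, $t\le T$, be independent copies of $(X/\vartheta,u)$ from Appendix B, and let $q=\lfloor r/16\rfloor$.

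If $r<\Lambda$, let the $u_t$ be independent uniform unit vectors, and put $Z_t=u_t\mathbf 1^\top$ and $q=0$. The conclusion of Lemma 6 still holds, because early vectors are then independent of the key. In both cases,
$$q+1\ge\Lambda^{-C}\big(1+\min\{\kappa^{2/3},n\}\big). \tag{13}$$

For agents $i=1,2$, define
$$\bar f_{i,h}=N\sum_{\substack{1\le t\le T+1\\ t\equiv i\ (\mathrm{mod}\ 2)}}\big(\Phi_{t-1}+\langle Z_te_h,P_t\rangle\big),$$
with $Z_{T+1}=0$. All other agents have zero losses, and unused coordinates are ignored.

By Lemma 5 and (8), the following hold except with negligible probability.

- Each local cost $\bar f_i$ is $\Lambda^2$-Lipschitz and $\Lambda^2$-smooth.
- The global cost $\bar F$ differs from $\Phi$ by at most $C/\Lambda^2$ in value and in gradient. Hence its initial gap is at most $\Lambda T$, and $\|\nabla\bar F(x)\|>\Lambda^{-2}$ unless $x$ holds key $T$.
- Each $\|\nabla\bar f_{i,h}\|$ is at most $\Lambda^2(1+r^{3/4}\sqrt{m/d})$.

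Rescale by
$$f_{i,h}(x)=\frac{\alpha^2\Lambda^6}L\,\bar f_{i,h}\Big(\frac{Lx}{\alpha\Lambda^4}\Big).$$
This multiplies gradients by $\alpha\Lambda^2$ and smoothness constants by $L/\Lambda^2$. Assumptions 1 and 2 then hold by the choice of $T$ and $r$. In unscaled coordinates, the output of an $\alpha$-accurate protocol therefore holds key $T$ with probability at least $0.65$.

*The cost of one stage.* Fix $t<T$. Call the owner of $Z_t$ the *sender*, and the other of agents $1,2$ the *receiver*. Form a truncated instance by deleting $\Phi_j$ and $P_{j+1}$ for all $j\ge t$. Run the protocol on the full and truncated instances with the same coins.

The truncated run is independent of the keys after $t$. A fixed point holds such a key with probability at most $e^{-d/8}$. So, except with negligible probability, no call point or output of the truncated run holds a key after $t$.

In the truncated instance, $Z_t$ enters only the sender's losses, one column per record. A call by the sender with clock in $I_t$ can be answered from one product $Z_tv$. This includes weighted calls and loss values. No other call needs $Z_t$.

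At each call of the receiver, emit $y^t/\|y^t\|$, or $0$ if $y^t=0$. For fixed data of the earlier stages, this list is a function of the messages and the receiver's coins. By Definition 1, it is private with respect to the columns of $Z_t$. Lemma 6 shows that, with probability at least $9/10$, the receiver calls at no point holding key $t$ until the sender has made more than $q$ calls with clock in $I_t$.

By Lemma 5(a), the two runs agree until the owner of some deleted pair $(\Phi_j,P_{j+1})$ calls at a point holding key $j$. Outside the exceptional events above, there are two possibilities.

- The runs agree throughout, and the output does not hold key $T$.
- They first differ at a call of the receiver that holds key $t$. By then the sender has made more than $q$ calls with clock in $I_t$.

Thus, in the full run, more than $q$ calls have their clock in $I_t$ with probability at least $1/2$.

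*Summation.* The intervals $I_t$ are disjoint, so taking expectations gives
$$2Q\ge(T-1)(q+1)/2 .$$
The theorem follows from (13) and the choice of $T$. ∎

### D. Proof of Lemma 3

We return to the parameters of Section III and put $B=\Lambda^{11}r$. A sum of gradients with coefficients in $\{0,\pm1\}$ costs two calls.

We use the matrix Bernstein inequality [22]. For independent centered $d_1\times d_2$ matrices $Z_j$ of norm at most $a$,
$$\Pr\Big[\Big\|\sum_jZ_j\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2ax/3}\Big),$$
where $v=\max\{\|\sum_j\mathbb EZ_jZ_j^\top\|,\|\sum_j\mathbb EZ_j^\top Z_j\|\}$.

*The trace.* With independent random signs, $\|\sum_{h\in S}\pm g_h\|^2$ has mean $\lambda r\theta(S)$ and variance at most twice its squared mean. The median of $\Lambda$ averages, each of $O(\eta^{-2})$ samples, gives (a).

For (b), assume $\ell(S)\le R$. Write $A=A_S$, $\ell_h=\ell_h(S)$ and $\bar g_h=A^{-1/2}g_h$. Then $\sum_{h\in S}\bar g_h\bar g_h^\top\preceq I$.

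*The matrix.* Let $y=\sqrt R\sum_{h\in S}\sigma_hg_h$, where the $\sigma_h\in\{0,\pm1\}$ are independent, symmetric and nonzero with probability $1/R$. Then $\mathbb Eyy^\top=A-\lambda I$.

By Bernstein's inequality, $\|A^{-1/2}y\|^2\le\Lambda^2R$ except with negligible probability. This quantity never exceeds $Rm$, so truncating at $\Lambda^2R$ changes the whitened second moment negligibly. Let $\hat A$ be $\lambda I$ plus the average of $B$ independent copies of $yy^\top$. Bernstein's inequality for the truncated copies gives, except with negligible probability,
$$(1-\eta/3)A\preceq\hat A\preceq(1+\eta/3)A .$$
Hence $\bar\ell_h=g_h^\top\hat A^{-1}g_h$ is within $\eta\ell_h/2$ of $\ell_h$. For the at most $\Lambda$ records outside $S$, obtain $g_h$ by a single call and return $\bar\ell_h$.

*The retained records.* For each $p\in\{1,2^{-1},\dots,2^{-\Lambda}\}$, let $S^p=\{h\in S:\omega_h\le p\}$. Call a record *heavy* at level $p$ if $\ell_h>p$. Let $\Sigma_p$ be the sum of $\bar g_h\bar g_h^\top$ over the members of $S^p$ that are not heavy.

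At most $R/p$ members of $S$ are heavy. By the scalar and matrix Bernstein inequalities, except with negligible probability, $S^p$ contains at most $2R$ heavy records, $\|\Sigma_p\|\le\Lambda p$ and $\operatorname{tr}\Sigma_p\le2Rp$. In particular, $\|\Sigma_p\|_F^2\le2\Lambda Rp^2$. Condition on the $\omega_h$ and on $\hat A$.

Hash $S^p$ into $B$ buckets with random signs, and compute all signed bucket sums. Do this twice, independently. For $h\in S^p$, multiply its two bucket sums by its own signs to obtain $g_h+v$ and $g_h+v'$. Form the estimate
$$(g_h+v)^\top\hat A^{-1}(g_h+v').$$
Another heavy record shares one of these buckets with probability at most $4R/B$. If the other heavy records are omitted, then $v$ and $v'$ are independent and centered, with whitened covariance at most $\Sigma_p/B$. The estimate then has mean $\bar\ell_h$ and variance at most
$$\frac{8\Lambda p\,\ell_h}B+\frac{8\Lambda Rp^2}{B^2}\le\frac{\eta^2}{40}(\ell_h+\gamma p)^2 .$$
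The last inequality uses $\gamma=10^{-4}\Lambda^{-7}r^{-1/2}$. By Chebyshev's inequality, the actual estimate is within $\eta(\ell_h+\gamma p)/2$ of $\bar\ell_h$ with probability at least $3/4$. The median of $\Lambda$ repetitions fails with negligible probability.

Except with negligible probability, every $h$ has a level with $p/2<\omega_h\le p$. Returning the median at that level gives (b). The audit makes $O(\Lambda^2B)$ calls, and each record belongs to $\Lambda^{O(1)}$ batches in expectation. ∎
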